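\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\hop}{\mathrm{hop}}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Blockmodel or small world? A short proof of latent distance recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Wong, Liu and Kanade designed one algorithm that recovers the latent
structure of a sparse graph drawn from either a stochastic blockmodel or a
small-world model. We give a short proof of their main theorem, for the same
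algorithm and for both of their graph models. The proof uses no kernel PCA, no
Davis--Kahan theorem and no assumption on eigenvalue decay, and it shows that
the algorithm is accurate at every node. We also determine exactly which
kernels the theorem holds for: its tacit positivity assumption can be dropped
for blockmodels, and in no other case.
\end{abstract}

\section{Introduction}

In a latent space model of a network, every node has a hidden position, and
nearby nodes are more likely to be linked. One would like to read the geometry
of the positions from the links.

\myparab{The Inference Problem}. If the positions take finitely many values,
the graph is a stochastic blockmodel (SBM) and the task is to find the blocks.
If they fill an interval, it is a small-world model (SWM) and the task is to
estimate distances. Li, Wong, Liu and Kanade~\cite{LWLK17} solve both tasks
with one algorithm. It embeds the nodes spectrally, discards outliers, and
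counts hops in a neighborhood graph of the embedded points.

Their analysis passes from the eigenvectors of the observed matrix to those of
a kernel matrix, and from there to the eigenfunctions of an integral operator.
Each passage needs an eigengap. For bipartite graphs there is also a second
kernel, whose square root must be extracted. The outcome is a bound on the
average error of the embedding, so a further argument has to control the
shortcuts that badly embedded nodes create.

\myparab{Our Contributions}. We replace this analysis (Appendices B--E
of~\cite{LWLK17}) by a direct one.

\mypara{1. One argument for both models.} We never match two sets of
eigenvectors. An observed eigenvector is an approximate eigenvector of the
noiseless matrix, and a scalar inequality makes it an approximate eigenvector
of the fractional powers of that matrix. The bipartite case differs only in an
exponent and in the concentration estimates.

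\mypara{2. No corrupted nodes.} A short induction bounds the error at every
node. The denoising step therefore removes nothing, and the shortest-path
analysis becomes a greedy walk along an interval.

\mypara{3. The exact scope.} The decay condition of~\cite{LWLK17} is not
needed. On the other hand, that paper treats its kernel as positive
semidefinite, which can fail when the kernel's exponent exceeds $2$. We prove
the theorem for all positive semidefinite cases and for all blockmodels, and
show that it is false in the remaining cases.

\myparab{Additional Related Work}. We know of no other proof of the theorem,
but our ingredients have precedents.
\emph{1. Spectral embeddings.} Chatterjee~\cite{Cha15} and Xu~\cite{Xu18} bound
the average error of spectral truncation without eigengaps. The closest result
to our Proposition~\ref{prop:embed} is due to Tang and Cape~\cite{TC25}. For
graphs with independent edges and under eigengap conditions, they obtain much
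finer row-wise expansions around the truncated noiseless embedding.
Modell~\cite{Mod24} bounds the entrywise error of truncating a kernel matrix.
\emph{2. Entrywise perturbation.} The Neumann series for an eigenvector, and
the idea of bounding its terms coordinatewise, come from~\cite{EKYY13,EBW18}.
We bound the terms by the leave-one-out method~\cite{AFWZ20}, applied along an
iteration as in~\cite{ZB18}. Gram matrices with the diagonal removed are
analyzed for bipartite blockmodels in~\cite{NST19,Bra23}.
\emph{3. Graph distances.} Isomap is due to~\cite{TdSL00}, and its use after a
spectral embedding is also studied in~\cite{WGR21}. The hop-counting argument
in Section~\ref{sec:isomap} is the standard one, found
in~\cite[App.~E.3]{LWLK17} and~\cite[Thm.~1]{ACPV18}.

\myparab{Organization}. Section~\ref{sec:prelim} states the models and the
theorem. Section~\ref{sec:algo} recalls the algorithm and proves the theorem,
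using one lemma on the noise that is proved in Appendix~\ref{app:noise}.
Appendix~\ref{app:sharp}, which the proof does not use, treats the excluded
kernels.

\section{Preliminaries and Summary of Results}\label{sec:prelim}

\myparab{Basic Notation}. Put $L=\log n$. An event holds whp if it fails with
probability $n^{-\omega(1)}$. All our estimates are uniform in the indices
involved, so polynomially many such events may be intersected. Implied
constants do not depend on $n$, which is large. We write $\|\cdot\|$ for the
Euclidean and spectral norms, and $|X|=(X^2)^{1/2}$ for a symmetric matrix $X$.

\myparab{The Models}. Positions $x_1,\dots,x_n$ are drawn independently from a
distribution $F$ on $[0,1]$. The kernel is $\kappa(x,y)=\kappa_0(|x-y|)$, where
\[
 \kappa_0(s)=\frac{c_0}{s^\Delta+c_1},\qquad \Delta>1,\quad 0<c_0\le c_1 .
\]
A parameter $\rho\le n$, polylogarithmic in~\cite{LWLK17}, sets the degrees.
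Given the positions, edges are independent.

\mypara{Simplified Model}. Nodes $i$ and $j$ are joined with probability
$\rho\,\kappa(x_i,x_j)/n$. The adjacency matrix is $A$.

\mypara{Bipartite Model}. Besides the $n$ nodes (the influencers) there are
$m=\rho n$ followers, with further independent positions $y_1,\dots,y_m$ drawn
from $F$. Follower $l$ is joined to node $i$ with probability
$P_{li}=\kappa(y_l,x_i)/n$. The $m\times n$ adjacency matrix is $B$.

\myparab{Theoretical Results}. We keep two of the three conditions that make
$F$ and $\kappa$ \emph{well-conditioned} in~\cite{LWLK17}.

\mypara{(C1)} The support of $F$ is a union of disjoint closed intervals
$I_1,\dots,I_k$, which may be single points.

\mypara{(C2)} Every subinterval $J$ of the support has mass $\Omega(|J|)$.

\smallskip\noindent
We call $R_r=\{i:x_i\in I_r\}$ a \emph{class}, and its members
\emph{classmates}.

\begin{definition}[\cite{LWLK17}]\label{def:approx}
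Clusters $C_r\subseteq R_r$ $(1\le r\le k)$ and distance estimates $D_{ij}$
within each cluster form an $(\alpha,\beta,\gamma)$-approximation if there are
sets $G_r\subseteq C_r$ of total size at least $(1-\alpha)n$ such that
\begin{equation}\label{eq:approx}
 D_{ij}\le |x_i-x_j|\le(1+\beta)D_{ij}+\gamma
 \qquad\text{for all $r$ and all } i,j\in G_r .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Assume (C1) and (C2), and that $\Delta\le2$ or $F$ has finite support. Let
$\rho=\Omega(\log^c n)$ for a sufficiently large constant $c$, and fix
$\epsilon>0$. In both models, the algorithm of Figure~\ref{fig:algo} with a
sufficiently large constant $\ell$ whp returns a
$(0,\epsilon,O(1/\log n))$-approximation. Its estimates are computed from
shortest-path distances in an unweighted graph.
\end{theorem}

This is Theorem~2.2 of~\cite{LWLK17}, with $\alpha=0$ in place of $1/\log^2n$
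and without the decay condition. (There the degree assumption for the
simplified model is misprinted as a bound on $C(n)=n/\rho$.)

\myparab{Remark on the Exponent}. Section~3 of~\cite{LWLK17} assumes a feature
map into a Hilbert space whose inner products are the values of $\kappa$. Such
a map sends points at distance $s$ to points at distance
\begin{equation}\label{eq:g}
 g(s):=\sqrt{2\kappa_0(0)-2\kappa_0(s)}\ \sim\ (2c_0/c_1^2)^{1/2}s^{\Delta/2}
 \qquad(s\to0).
\end{equation}
If $\Delta>2$, the map would have derivative zero on any interval of positive
length, which contradicts $g(s)>0$ for $s>0$. So our hypothesis holds whenever
the feature map exists. When our hypothesis fails, so does the conclusion
(Proposition~\ref{prop:sharp}).

\myparab{Two Standard Inequalities}. The Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality~\cite{Mas90} says that the empirical distribution function of $n$
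independent samples is uniformly within $s$ of the true one, except with
probability at most $2e^{-2ns^2}$. So whp the empirical distribution functions
of the $x_i$ and of the $y_l$ are within $L/\sqrt n$ of that of $F$.
\emph{We fix such positions from now on}, so that only the edges are random.
Each $I_r$ has positive mass, and with (C2) we get the following.

\begin{fact}\label{fact:sample}
Every class has $\Omega(n)$ nodes. For $n^{-1/4}\le s\le1$, every subinterval
of the support of length $s$ contains $\Omega(ns)$ of the $x_i$. Hence every
node has $\Omega(ns)$ classmates within latent distance $s$.
\end{fact}

Bernstein's inequality~\cite[Thm.~1.4]{Tro12} says that independent centered
symmetric matrices $Y_l$ of order at most $n$, with $\|Y_l\|\le M_0$, satisfy
\[
 \Pr\Big[\big\|\textstyle\sum_l Y_l\big\|\ge s\Big]\le
 2n\exp\Big(-s^2\big/\big(2\|\sum_l\E Y_l^2\|+2M_0s/3\big)\Big).
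\]
Taking $Y_l=X_l-\E X_l$ and using $\rho\ge L^2$ gives the next fact, with
failure probability at most $2ne^{-L^2/4}$.

\begin{fact}\label{fact:bern}
Let $X_l$ be independent scalars, or independent symmetric $n\times n$
matrices, with $\|X_l\|\le M$ and $\|\sum_l\E X_l^2\|\le M^2\rho$. Then whp
$\|\sum_l(X_l-\E X_l)\|\le ML\sqrt\rho$.
\end{fact}

\section{The algorithm and its analysis}\label{sec:algo}

Figure~\ref{fig:algo} gives the algorithms of~\cite{LWLK17} for the two models
in a common notation. Line~3 is their embedding
$\sqrt{C(n)}\,U_AS_A^{1/2}$, respectively $n^{3/4}m^{-1/4}U_AS_A^{1/4}$. Using
eigenvectors as the singular vectors does not affect
$\hat\Phi\hat\Phi^\tp$, which determines the output. Line~4 is their denoising
rule with $f(n)=L^2$, the value that matches the radius $\ell/L$ in their
Figure~1. The scale in line~6 is that of their Appendix~E.3, which is written
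for $c_0=c_1$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
\textsc{SM-Est} / \textsc{Bipartite-Est}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Simplified model: let $p=1$ and $H=A/\rho$.\\
Bipartite model: let $p=2$, raise the nonzero diagonal entries of $B^\tp B$ to
the power $\theta$ (delete them if $\theta=-\infty$), and divide the matrix by
$\rho$ to get $H$.
\item Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$, padded
with zeros. Let $d$ be the largest index with $\sigma_d-\sigma_{d+1}\ge\delta$,
or $0$ if there is none.
\item Let the diagonal matrix $\Lambda$ hold the $d$ eigenvalues of $H$ of
largest modulus, and let $U$ hold orthonormal eigenvectors for them. With
$q=1/(2p)$, let $\hat\phi_1,\dots,\hat\phi_n$ be the rows of
$\hat\Phi=\sqrt n\,U|\Lambda|^{q}$.
\end{enumerate}
\textsc{Isomap-Algo}
\begin{enumerate}\setlength{\itemsep}{1pt}\setcounter{enumi}{3}
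\item Discard $i$ if fewer than $n/L^2$ nodes $j$ satisfy
$\|\hat\phi_i-\hat\phi_j\|\le3/L$.
\item Join two remaining nodes $i,j$ if $\|\hat\phi_i-\hat\phi_j\|\le\ell/L$.
The clusters are the components of this graph, and $\hop(i,j)$ is its
shortest-path distance.
\item Return $D_{ii}=0$ and $D_{ij}=(\hop(i,j)-1)\,h_{\ell-3}$ for $i\ne j$,
where $h_\tau=\big(c_1^2\tau^2/(2c_0L^2)\big)^{1/\Delta}$.
\end{enumerate}
\end{minipage}}
\caption{The latent inference algorithm of Li, Wong, Liu and Kanade.}
\label{fig:algo}
\end{figure}

\myparab{Parameters}. We allow any threshold $\delta=\Theta(\rho^{-a})$ with
$0<\frac74a<\min\{\frac12,1-\theta\}$, ignoring $\theta$ in the simplified
model. This includes the choices of~\cite{LWLK17}: $a=2/87$ in the simplified
model, and $a=2/43$ with $\theta<3/4$ in the bipartite model.\footnote{Their
bipartite pseudocode prints the threshold as $(m/n)^{12/43}$, without
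normalization, whereas their analysis uses the normalized gap $(n/m)^{2/43}$.
We follow the analysis. The normalized gap $(n/m)^{12/43}$ is also covered
when $\theta\le1/2$.}
Fix $b$ with $\frac74a<b<\min\{\frac12,1-\theta\}$ and put $\eta=\rho^{-b}$, so
that $\eta=o(\delta)$. Choose $c$ so large that
\begin{equation}\label{eq:param}
 L^2/\sqrt\rho=o(\eta)\qquad\text{and}\qquad
 \eta\delta^{-7/4}+\delta^{1/16}=o(1/L).
\end{equation}

\myparab{Notations}. Let $K=(\kappa(x_i,x_j))_{i,j\le n}$ and $T=K/n$, so that
$\|T\|\le1$. The \emph{noise} is $E=H-T^p$. The \emph{features}
$\phi_1,\dots,\phi_n$ are the rows of the $n\times n$ matrix $\Phi=|K|^{1/2}$.
We need one lemma about each.

\begin{lemma}[Noise]\label{lem:noise}
For every $\Delta>1$, whp $\|E\|\le\eta$ and, for all $t\ge1$, every entry of
$E^tK$ has absolute value at most $(5\eta)^t$.
\end{lemma}

The proof is in Appendix~\ref{app:noise}. The rest of this section assumes
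these bounds and the hypotheses of Theorem~\ref{thm:main}, and is
deterministic.

\begin{lemma}[Features]\label{lem:feat}
We have $\|\phi_i\|=O(1)$. The distance $\|\phi_i-\phi_j\|$ equals
$g(|x_i-x_j|)$ if $i$ and $j$ are classmates, and is $\Omega(1)$ otherwise.
\end{lemma}

\begin{proof}
If $\Delta\le2$, then $e^{-t|s|^\Delta}$ is the characteristic function of a
symmetric stable law. Hence
$\kappa_0(|s|)=c_0\int_0^\infty e^{-c_1t}e^{-t|s|^\Delta}dt$ is a positive
definite function, and $K\succeq0$. So
$\langle\phi_i,\phi_j\rangle=\kappa(x_i,x_j)$. All the claims follow, since the
intervals $I_r$ are a positive distance apart.

Now let the support be finite. Classmates satisfy $K(e_i-e_j)=0$, so
$\phi_i=\phi_j$. Each row of $\Phi$ thus occurs $\Omega(n)$ times, and
$\Omega(n)\|\phi_i\|^2\le\|\Phi\|^2\le n$. If $i$ and $j$ are not classmates,
the entries of $K(e_i-e_j)$ are $\Omega(1)$ on the class of $i$. Since
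$|K|\succeq K^2/n$, we get
$\|\phi_i-\phi_j\|^2\ge\|K(e_i-e_j)\|^2/n=\Omega(1)$.
\end{proof}

\subsection{Estimation of $\Phi$ at every node}

\begin{proposition}\label{prop:embed}
For every $i$,
$\|U\hat\phi_i-\phi_i\|=O(\eta\delta^{-7/4}+\delta^{1/16})=o(1/L)$.
\end{proposition}

\begin{proof}
We first locate the cut-off. Since
$\operatorname{tr}|T|=\frac1n\sum_i\|\phi_i\|^2=O(1)$ and $\|T\|\le1$, the $j$th
singular value of $T^p$ is $O(1/j)$. Adding $E$ moves singular values by at
most $\|E\|$, so $\sigma_j\le O(1/j)+\eta$. The retained singular values are at
least $\delta$. All later gaps are less than $\delta$, so
$\sigma_{d+1}\le j\delta+\sigma_{d+1+j}$ for every $j$. Taking
$j=\lceil\delta^{-1/2}\rceil$, we conclude that
\begin{equation}\label{eq:cut}
 \|\Lambda^{-1}\|\le1/\delta,\qquad d=O(1/\delta),\qquad
 \sigma_{d+1}=O(\sqrt\delta).
\end{equation}
Now write $U\hat\phi_i-\phi_i=U(\hat\phi_i-U^\tp\phi_i)-(I-UU^\tp)\phi_i$. We
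bound the two terms in turn.

\myparab{Error source 1}. \emph{Noise: the rows of $\hat\Phi-\Phi U$ have norm
$O(\eta\delta^{-7/4})$.}
The equation $HU=U\Lambda$ reads $U=T^pU\Lambda^{-1}+EU\Lambda^{-1}$. As
$\eta<\delta$, iterating it gives a convergent series, and
\begin{equation}\label{eq:neumann}
 \hat\Phi=\sqrt n\,T^pU\Lambda^{-1}|\Lambda|^q
 +\sum_{t\ge1}\frac{E^tK}{\sqrt n}\cdot T^{p-1}U\Lambda^{-t-1}|\Lambda|^q .
\end{equation}
In the $t$th summand, the first factor has rows of norm at most $(5\eta)^t$ by
Lemma~\ref{lem:noise}, and the second has spectral norm at most
$\delta^{q-t-1}$. Since $q\ge1/4$, the rows of the sum have norm
$O(\eta\delta^{-7/4})$.

For the leading term, let $\psi(s)=\operatorname{sgn}(s)|s|^{1-q}$. Then
\[
 |\psi(s)-1|\le2|s-1|\qquad\text{for all real }s,
\]
because $\psi(s)$ lies between $s$ and $1$ if $s\ge0$, and
$1+|s|^{1-q}\le2+|s|$ if $s<0$. Let $u$ be a column of $U$, with eigenvalue
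$\lambda$. As $\Phi=\sqrt n\,|T^p|^q$, the corresponding column of the leading
term is $\Phi\,\psi(T^p/\lambda)u$. Expanding $u$ in an eigenbasis of $T$ gives
\[
 \|\psi(T^p/\lambda)u-u\|\le2\|T^pu/\lambda-u\|=2\|Eu\|/|\lambda|\le2\eta/\delta .
\]
The rows of $\Phi$ have norm $O(1)$, so the leading term differs from $\Phi U$
by $O(\eta/\delta)$ in each entry. In each row it therefore differs by
$O(\sqrt d\,\eta/\delta)=O(\eta\delta^{-3/2})$.

\myparab{Error source 2}. \emph{Truncation:
$|\langle\phi_i,z\rangle|=O(\delta^{1/16})$ for every unit vector $z$ with
$U^\tp z=0$.}
We use the familiar fact that a H\"older function with small mean square is
small everywhere. For both $p=1$ and $p=2$ we have
$\|Tz\|^2\le\|T^pz\|\le\sigma_{d+1}+\eta=O(\sqrt\delta)$. With
$s=\delta^{1/8}$, it follows that
\[
 \sum_j\langle\phi_j,z\rangle^2=n\,z^\tp|T|z\le n\|Tz\|=O(ns^2).
\]
By Fact~\ref{fact:sample}, node $i$ has $\Omega(ns)$ classmates within distance
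$s$. One of them, say $j$, has $\langle\phi_j,z\rangle^2=O(s)$. By
Lemma~\ref{lem:feat} and~\eqref{eq:g},
$|\langle\phi_i,z\rangle|\le|\langle\phi_j,z\rangle|+g(s)=O(\sqrt s)$.
\end{proof}

\subsection{From the estimated features to pairwise distances}\label{sec:isomap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplication by $U$ preserves distances. So by Proposition~\ref{prop:embed}
and Lemma~\ref{lem:feat}, $\|\hat\phi_i-\hat\phi_j\|$ equals
$g(|x_i-x_j|)+o(1/L)$ for classmates and is $\Omega(1)$ for other pairs. The
function $g$ is increasing, and~\eqref{eq:g} gives $g(h_\tau)=(\tau+o(1))/L$
for each fixed $\tau>0$.

\myparab{Step 1. No node is discarded}. Every classmate $j$ of $i$ with
$|x_i-x_j|\le h_2$ is counted in line~4. There are
$\Omega(nh_2)=\Omega(nL^{-2/\Delta})$ of these, which exceeds $n/L^2$ because
$\Delta>1$.

\myparab{Step 2. Hops measure distance}. Line~5 joins only classmates. It joins
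them if $|x_i-x_j|\le h_{\ell-1}$, and only if $|x_i-x_j|\le h_{\ell+1}$.

Take distinct $i,j\in R_r$ with $x_i\le x_j$, and walk from $i$ as follows. At
a node with position $x$, step to $j$ if $x_j-x\le h_{\ell-1}$. Otherwise the
window $[x+h_{\ell-3},\,x+h_{\ell-1}]$ lies in $I_r$ and has length
$\Theta(L^{-2/\Delta})$. By Fact~\ref{fact:sample} it contains a node, and we
step there. Every step uses an edge, and every step but the last advances by at
least $h_{\ell-3}$. Hence the clusters are exactly the classes, and
\[
 D_{ij}\ \le\ |x_i-x_j|\ \le\ \hop(i,j)\,h_{\ell+1}
 =\Big(\frac{\ell+1}{\ell-3}\Big)^{2/\Delta}D_{ij}+h_{\ell+1}.
\]
For large $\ell$ the coefficient of $D_{ij}$ is at most $1+\epsilon$. If
$\Delta\le2$, then $h_{\ell+1}=O(1/L)$. If the support is finite, then
$D_{ij}=|x_i-x_j|=0$. In both cases~\eqref{eq:approx} holds with $G_r=R_r$.
\end{proof}

{\small
\begin{thebibliography}{LWLK17}

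\bibitem[ACPV18]{ACPV18}
E.~Arias-Castro, A.~Channarond, B.~Pelletier, and N.~Verzelen.
On the estimation of latent distances using graph distances.
arXiv:1804.10611, 2018.

\bibitem[AFWZ20]{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong.
Entrywise eigenvector analysis of random matrices with low expected rank.
\emph{Ann. Statist.}, 48(3), 2020.

\bibitem[Bra23]{Bra23}
G.~Braun.
Strong consistency guarantees for clustering high-dimensional bipartite graphs
with the spectral method. arXiv:2304.06903, 2023.

\bibitem[Cha15]{Cha15}
S.~Chatterjee.
Matrix estimation by universal singular value thresholding.
\emph{Ann. Statist.}, 43(1):177--214, 2015.

\bibitem[EBW18]{EBW18}
J.~Eldridge, M.~Belkin, and Y.~Wang.
Unperturbed: spectral analysis beyond Davis--Kahan.
In \emph{Proc.\ ALT}, 2018. arXiv:1706.06516.

\bibitem[EKYY13]{EKYY13}
L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin.
Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law.
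\emph{Ann. Probab.}, 41(3B), 2013.

\bibitem[LWLK17]{LWLK17}
C.~Li, F.~M.~F. Wong, Z.~Liu, and V.~Kanade.
From which world is your graph?
In \emph{Proc.\ NIPS}, 2017. Numbering refers to arXiv:1711.00982.

\bibitem[Mas90]{Mas90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.}, 18(3):1269--1283, 1990.

\bibitem[Mod24]{Mod24}
A.~Modell.
Entrywise error bounds for low-rank approximations of kernel matrices.
arXiv:2405.14494, 2024.

\bibitem[NST19]{NST19}
M.~Ndaoud, S.~Sigalla, and A.~B. Tsybakov.
Improved clustering algorithms for the bipartite stochastic block model.
arXiv:1911.07987, 2019.

\bibitem[TC25]{TC25}
M.~Tang and J.~Cape.
Eigenvector fluctuations and limit results for random graphs with infinite rank
kernels. arXiv:2501.15725, 2025.

\bibitem[TdSL00]{TdSL00}
J.~B. Tenenbaum, V.~de~Silva, and J.~C. Langford.
A global geometric framework for nonlinear dimensionality reduction.
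\emph{Science}, 290(5500):2319--2323, 2000.

\bibitem[Tro12]{Tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem[WGR21]{WGR21}
N.~Whiteley, A.~Gray, and P.~Rubin-Delanchy.
Matrix factorisation and the interpretation of geodesic distance.
arXiv:2106.01260, 2021.

\bibitem[Xu18]{Xu18}
J.~Xu.
Rates of convergence of spectral methods for graphon estimation.
In \emph{Proc.\ ICML}, 2018. arXiv:1709.03183.

\bibitem[ZB18]{ZB18}
Y.~Zhong and N.~Boumal.
Near-optimal bounds for phase synchronization.
\emph{SIAM J. Optim.}, 28(2), 2018.

\end{thebibliography}
}

\appendix

\section{Analysis of the noise}\label{app:noise}

We prove Lemma~\ref{lem:noise} from two consequences of Bernstein's inequality.
\begin{itemize}
\item[(a)] Whp $\|E\|\le\eta$.
\item[(b)] If a vector $w$ is determined by the edges not incident to node $i$,
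then whp $|(Ew)_i|\le\eta\|w\|_\infty$.
\end{itemize}

\subsection{Step 1. Proof of (a) and (b)}

Let $Z$ be $H-\E H$ with its diagonal set to zero. We first check that whp the
symmetric matrix $E-Z$ has absolute row sums $o(\eta)$, and hence also norm
$o(\eta)$.

On the diagonal, $(T^p)_{ii}\le1/n$, and $H_{ii}\le1/\rho$ in the simplified
model. In the bipartite model $(B^\tp B)_{ii}$ is the degree of $i$, which is
whp at most $2\rho$ by Fact~\ref{fact:bern}. So
$H_{ii}=O(\rho^{-1}+\rho^{\theta-1})=o(\eta)$. Off the diagonal, $E-Z$ vanishes
in the simplified model. In the bipartite model its $(i,j)$ entry is
\[
 \frac1n\Big(\frac1m\sum_{l\le m}f(y_l)-\frac1n\sum_{l\le n}f(x_l)\Big),
 \qquad f(y)=\kappa(x_i,y)\kappa(y,x_j).
\]
The function $f$ is $O(1)$-Lipschitz, so integration by parts and the DKW bound
show that this entry is $O(Ln^{-3/2})=o(\eta/n)$.

By~\eqref{eq:param}, it now suffices to bound $\|\rho Z\|$ and $|(\rho Zw)_i|$
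by $O(L^2\sqrt\rho)$, where $\|w\|_\infty\le1$. As $Z_{ii}=0$, we may take
$w_i=0$.

\mypara{Simplified Model}. Apply Fact~\ref{fact:bern} with $M=1$. For (a), use
the matrices $A_{ij}(e_ie_j^\tp+e_je_i^\tp)$, $i<j$. For (b), condition on the
edges not incident to $i$ and use the scalars $A_{ij}w_j$, $j\ne i$.

\mypara{Bipartite Model}. A follower has degree at least $j$ with probability
at most $\binom njn^{-j}\le1/j!$. So whp all followers have degree at most $L$.

For (a), write $B^\tp B=\sum_lB_lB_l^\tp$, where $B_l$ is row $l$ as a column
vector. Let $X_l=B_lB_l^\tp$ if follower $l$ has degree at most $L$, and
$X_l=0$ otherwise. Then $\|X_l\|\le L$ and
$\sum_l\E X_l^2\preceq L\,\E[B^\tp B]$. The row sums of $\E[B^\tp B]$ are at
most $2\rho$, so Fact~\ref{fact:bern} applies with $M=L$. Whp
$\sum_lX_l=B^\tp B$. Both matrices always have norm at most $mn$, so their
means differ by $n^{-\omega(1)}$. Thus
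$\|B^\tp B-\E[B^\tp B]\|=O(L^2\sqrt\rho)$, and zeroing the diagonal at most
doubles the norm.

For (b), write
\[
 (\rho Zw)_i=\sum_l(B_{li}-P_{li})(Bw)_l
 +\frac1n\sum_jw_j\sum_l\kappa(y_l,x_i)(B_{lj}-P_{lj}).
\]
The vector $Bw$ is determined by the edges not incident to $i$, and whp
$\|Bw\|_\infty\le L$. Conditioning on those edges, Fact~\ref{fact:bern} with
$M=L$ bounds the first term by $L^2\sqrt\rho$. With $M=1$ it bounds all $n$
inner sums of the second term, and hence that term, by $L\sqrt\rho$.

\subsection{Step 2. Powers of the noise}

Let $N=E/\eta$, and let $N^{(i)}$ be $N$ with row and column $i$ set to zero.
For a column $v$ of $K$, put $v_t=N^tv$ and $w^{(i)}_t=(N^{(i)})^tv$. In both
models $w^{(i)}_t$ is determined by the edges not incident to $i$. So by (a)
and (b), whp
\[
 \|N^{(i)}\|\le\|N\|\le1\quad\text{and}\quad
 |(Nw^{(i)}_t)_i|\le\|w^{(i)}_t\|_\infty
 \qquad\text{for all $v$, all $i$ and all $t\le n$.}
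\]
We show by induction on $t\le n$ that
\[
 \|v_t\|_\infty\le5^t\qquad\text{and}\qquad
 \|v_t-w^{(i)}_t\|\le5^t\ \text{ for all } i.
\]
This is clear for $t=0$. If it holds for $t$, then
$\|w^{(i)}_t\|_\infty\le2\cdot5^t$, so for every $i$,
\[
 |(v_{t+1})_i|\le|(Nw^{(i)}_t)_i|+\|v_t-w^{(i)}_t\|\le3\cdot5^t .
\]
The vector $(N-N^{(i)})v_t$ has $i$th coordinate $(v_{t+1})_i$, and its other
coordinates are those of $(v_t)_i\,Ne_i$. Its norm is therefore at most
$4\cdot5^t$, and
\[
 \|v_{t+1}-w^{(i)}_{t+1}\|\le
 \|N^{(i)}(v_t-w^{(i)}_t)\|+\|(N-N^{(i)})v_t\|\le5^{t+1}.
\]
This closes the induction. For $t>n$ we simply have
$\|v_t\|_\infty\le\|v\|\le\sqrt n\le5^t$. Lemma~\ref{lem:noise} follows. \qed

\section{The excluded kernels}\label{app:sharp}

The next proposition shows that the hypothesis on $\Delta$ in
Theorem~\ref{thm:main} cannot be weakened, even with $\alpha=1/\log^2n$. It
applies, for example, to uniform $F$ with $\Delta=4$, which is well-conditioned
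in the sense of~\cite{LWLK17}. It concerns the estimates of
Figure~\ref{fig:algo} and makes no claim about other algorithms.

\begin{proposition}\label{prop:sharp}
Assume (C1) and (C2), and let $\rho$ be as in Theorem~\ref{thm:main}. Suppose
that $\Delta>2$ and that some $I_r$ has positive length. If $\alpha=o(1)$, then
whp the output of Figure~\ref{fig:algo} is not an
$(\alpha,\beta,\gamma)$-approximation for any $\beta$ and $\gamma$.
\end{proposition}

\begin{proof}
Assume $\|E\|\le\eta$. The Frobenius norm of $T$ is at most $1$, so
$\sigma_j\le j^{-1/2}+\eta$, and the argument for~\eqref{eq:cut} gives
$\sigma_{d+1}=o(1)$.

Suppose that sets as in Definition~\ref{def:approx} exist. Let $S$ and $S'$ be
the nodes of $G_r$ in the first and last quarters of $I_r$. Both have size
$\Omega(n)$, so $v=\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|$ has norm
$\Theta(n^{-1/2})$. On $S$, the entries of $Kv$ are at least
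$\kappa_0(|I_r|/4)-\kappa_0(|I_r|/2)>0$. Hence $\|Tv\|=\Omega(\|v\|)$, and
$\|T^2v\|\ge\|Tv\|^2/\|v\|=\Omega(\|v\|)$. It follows that
\[
 \|\Lambda U^\tp v\|\ge\|T^pv\|-(\eta+\sigma_{d+1})\|v\|=\Omega(n^{-1/2}).
\]
As $\|\Lambda\|\le2$, this gives $\|\hat\Phi^\tp v\|=\Omega(1)$. But
$\hat\Phi^\tp v$ is the average of $\hat\phi_i-\hat\phi_j$ over $i\in S$ and
$j\in S'$, so some such pair has $\|\hat\phi_i-\hat\phi_j\|=\Omega(1)$. Each hop
covers at most $\ell/L$ of this distance. Thus $\hop(i,j)=\Omega(L)$ and
$D_{ij}=\Omega(L^{1-2/\Delta})\to\infty$, contradicting
$D_{ij}\le|x_i-x_j|\le1$.
\end{proof}

\end{document}
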